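# Multivariate sensitivity analysis: how far the $l_p$ generalized sensitivity indices can reverse the Loewner ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

For a square-integrable model with $N$ outputs and independent inputs, the first-order covariance matrix of an input lies below its total-effect covariance matrix in the Loewner ordering. Generalized sensitivity indices (GSIs) based on the entrywise $l_p$ norm can reverse this ordering. We show that the largest ratio of a first-order GSI to its total GSI is $N^{\gamma(p)+o(1)}$, and we study the exponent $\gamma$.

First, we bound $\gamma(p)$ for every $p\ge1$, and we determine it for $1\le p\le2$ and $8/3\le p\le3$. On the second interval it equals $\gamma_0(p)=(p-2)/(2p^2)$. This formula is also exact at $p=2$, and it is a lower bound in between.

Second, as our main result, we construct examples that exceed the formula:
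$$\liminf_{p\downarrow2}\gamma(p)/\gamma_0(p)\ge1+1/1600.$$
Hence $\gamma$ changes form somewhere in $(2,8/3]$. Moreover, a dimension-free inequality of Stein–Tomas type, which holds at $p=2$ and $p=3$, fails for all $p>2$ sufficiently close to $2$. The exact value of $\gamma$ on $(2,8/3)$ remains open.

*Keywords:* Entrywise norms, Generalized sensitivity indices, Loewner ordering, Majorant problem, Mutually unbiased bases.

## 1. Introduction

Multivariate sensitivity analysis ([1; 2; 3]) describes the effect of an input factor by a first-order and a total-effect covariance matrix. The classical GSIs use the traces of these matrices. To account for correlations among outputs, Lamboni [3] introduced GSIs based on the entrywise $l_p$ norm, and asked which $p$ and which normalization should be used. That paper proves that the first-order index is at most the total index for the spectral norm, but makes no such claim for the $l_p$ norms. We ask how much of this property can be recovered.

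Two lines of work are close to this question. The first concerns entrywise functions that preserve positive semi-definiteness, in all dimensions ([4]) or in a fixed dimension ([5; 6; 7]). It decides whether an $l_p$ norm is monotone, but does not measure the size of a failure.

The second is the Hardy–Littlewood majorant problem ([8; 9]), which corresponds to circulant matrices. For $p>2$ not an even integer, the loss there is at least a small power of $N$ ([10; 11]). For $2<p<4$, interpolation bounds the exponent by $(p-2)(4-p)/(2p^2)$ ([10], following Mockenhaupt). Later work treats strict failure on prescribed frequency sets ([12; 13]). We know of no published growth rate for general covariance matrices.

In this paper, first, we establish a reference exponent. If the off-diagonal entries of the larger matrix have relative size $\delta$, the Cauchy–Schwarz inequality prevents the smaller matrix from having many entries much larger than $\sqrt\delta$. This square-root rule leads to $\gamma_0(p)=(p-2)/(2p^2)$. Examples reach $\gamma_0$ throughout $[2,3]$, and it is exact at $p=2$ and on $[8/3,3]$.

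Second, we prove that $\gamma_0$ is not the answer just above $p=2$. The construction starts from a $3\times3$ matrix with a zero entry at a place where its square root has a non-zero entry. We turn this difference into a power of $N$ by means of an arrangement of subspaces over a finite field. The numerical gain is small, but it rules out the square-root rule as a general bound.

Section 2 defines the exponent. Section 3 gives the upper bounds and the reference examples, and Section 4 gives the main construction. Section 5 concludes, and the proofs are in the appendices.

### Notation and preliminary

We consider models $\mathbf f(\mathbf X)\in\mathbb R^N$ with independent inputs (assumption A1) and finite second moments (assumption A2). For a non-empty set $u$ of input labels, we write $\mathbf X=(\mathbf X_u,\mathbf X_{\sim u})$.

For a real matrix $A$ and $1\le p<\infty$, let $\|A\|_{l_p}=(\sum_{i,j}|A_{ij}|^p)^{1/p}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. We use $\otimes$ for tensor products and $A^{\circ k}$ for entrywise powers.

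We need the following standard facts. If $0\preceq A\preceq B$ and $0\preceq A'\preceq B'$, then $0\preceq A\otimes A'\preceq B\otimes B'$. Further, for every integer $k\ge1$, we have $0\preceq A^{\circ k}\preceq B^{\circ k}$ and $\operatorname{Tr}(A^k)\le\operatorname{Tr}(B^k)$.

## 2. First-order and total $l_p$ indices: the reversal exponent

Let $\Sigma$ be the covariance matrix of $\mathbf f(\mathbf X)$, and let
$$\Sigma_u=\operatorname{Cov}\big(\mathbb E[\mathbf f(\mathbf X)\mid\mathbf X_u]\big),\qquad \Sigma_u^{tot}=\operatorname{Cov}\big(\mathbf f(\mathbf X)-\mathbb E[\mathbf f(\mathbf X)\mid\mathbf X_{\sim u}]\big).$$
Under A1 and A2, the Hoeffding decomposition gives $0\preceq\Sigma_u\preceq\Sigma_u^{tot}$. The indices of [3] are
$$GSI_u^{l_p}=\frac{\|\Sigma_u\|_{l_p}}{N\operatorname{Tr}(\Sigma)},\qquad GSI_{T_u}^{l_p}=\frac{\|\Sigma_u^{tot}\|_{l_p}}{N\operatorname{Tr}(\Sigma)}.\tag{2.1}$$

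**Definition 1.** Let $K_p(N)$ be the supremum of $GSI_u^{l_p}/GSI_{T_u}^{l_p}$ over all models with $N$ outputs satisfying A1 and A2, and all $u$ with $\Sigma_u^{tot}\ne0$.

This ratio is unchanged if the denominator in (2.1) is replaced by any other normalization common to the two indices.

**Proposition 1.** *Let $p\ge1$.*

*i) We have*
$$K_p(N)=\sup\big\{\|A\|_{l_p}/\|B\|_{l_p}:\ A,B\in\mathbb R^{N\times N},\ 0\preceq A\preceq B\ne0\big\},\tag{2.2}$$
*and models with two inputs suffice in Definition 1.*

*ii) The limit $\gamma(p)=\lim_{N\to\infty}\log K_p(N)/\log N$ exists, and $K_p(N)\le N^{\gamma(p)}$ for every $N$.*

*iii) If $B$ and $D$ are non-zero symmetric matrices of size $N_0\ge2$ with $-B\preceq D\preceq B$, then*
$$\gamma(p)\ge\frac{\log\big(\|D\|_{l_p}/\|B\|_{l_p}\big)}{\log N_0}.\tag{2.3}$$

**Proof.** See Appendix A. □

We call $\gamma(p)$ the *reversal exponent*. Points ii) and iii) use the product device known from the majorant problem ([9; 10]).

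**Remark 1.** We have $\gamma(p)=0$ exactly when $p$ is an even integer. The even case and the case $p=1$ are contained in Theorems 1 and 2 below. For the other values, put $h(t)=\operatorname{sgn}(t)|t|^{p-1}$. By Schoenberg's theorem ([4]), a continuous function that maps all correlation matrices entrywise to positive semi-definite matrices is a power series with non-negative coefficients. Since $h$ is not such a series, some correlation matrix $A$ and vector $z$ satisfy $\sum_{i,j}h(A_{ij})z_iz_j<0$. Then $\|A+\varepsilon zz^T\|_{l_p}<\|A\|_{l_p}$ for small $\varepsilon>0$, and Proposition 1 gives $\gamma(p)>0$.

## 3. Upper bounds and the reference exponent

### 3.1. Upper bounds

Define the reference exponent by
$$\gamma_0(p)=\frac{p-2}{2p^2}.\tag{3.4}$$

**Theorem 1.** *Let $p\ge1$.*

*i) If $2k\le p\le2k+2$ for an integer $k\ge0$, then $\gamma(p)\le(p-2k)(2k+2-p)/(2p^2)$.*

*ii) If $2<p\le8/3$, then $\gamma(p)\le(p-2)(4-p)/p^3$.*

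*iii) If $8/3\le p\le3$, then $\gamma(p)\le\gamma_0(p)$.*

**Proof.** See Appendix B. □

Point i) extends the interpolation bound of [10] to arbitrary matrices. Points ii) and iii) improve it throughout $(2,3)$. They combine a large-values argument of Halász–Montgomery type (see [14]) with a count of four-cycles.

### 3.2. Covariance matrices built from orthonormal bases

All our lower bounds use one scheme. Let $C$ be a non-zero real matrix, and let $\mathcal I$ be the disjoint union of its row labels and column labels. Put
$$D_0=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad B_0=(D_0^2)^{1/2}=\begin{pmatrix}(CC^T)^{1/2}&0\\0&(C^TC)^{1/2}\end{pmatrix}.\tag{3.5}$$
Then $-B_0\preceq D_0\preceq B_0$ and $\|D_0\|_{l_2}=\|B_0\|_{l_2}$. We attach an orthonormal basis to each label.

**Proposition 2.** *Let $O_v$, $v\in\mathcal I$, be orthogonal matrices of size $Q$. Assume that, for every $v,w$, all non-zero entries of $O_v^TO_w$ have the same modulus $\omega_{vw}$. Then, for every $p\ge1$,*
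$$\gamma(p)\ge\frac{\log R(p)}{p\log(|\mathcal I|Q)},\qquad R(p)=\frac{\sum_{v,w}|D_0(v,w)|^p\,\omega_{vw}^{p-2}}{\sum_{v,w}|B_0(v,w)|^p\,\omega_{vw}^{p-2}}.\tag{3.6}$$

**Proof.** Let $O$ be block diagonal with blocks $O_v$. Apply (2.3) to $D=O^T(D_0\otimes I_Q)O$ and $B=O^T(B_0\otimes I_Q)O$. Their blocks are $D_0(v,w)O_v^TO_w$ and $B_0(v,w)O_v^TO_w$. The squared entries of $O_v^TO_w$ sum to $Q$, so $\|O_v^TO_w\|_{l_p}^p=Q\omega_{vw}^{p-2}$. □

**Theorem 2.**

*i) If $1\le p\le2$, then $\gamma(p)=1/p-1/2$.*

*ii) If $2\le p\le3$, then $\gamma(p)\ge\gamma_0(p)$. Equality holds at $p=2$ and for $8/3\le p\le3$.*

**Proof.** See Appendix C. □

Point ii) uses two families of real mutually unbiased bases, of the kind associated with Kerdock codes and orthogonal spreads ([15]). A related concentration phenomenon for the cone over a finite field appears in [16].

## 4. A lower bound beyond the reference exponent

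### 4.1. A criterion based on subspaces

Let $\mathbb E_D$ and $\mathbb E_B$ denote expectations over pairs $(v,w)\in\mathcal I^2$, drawn with probabilities proportional to $D_0(v,w)^2$ and $B_0(v,w)^2$ respectively.

**Proposition 3.** *Let $F$ be a finite field of characteristic two, and let $S_v$, $v\in\mathcal I$, be $m$-dimensional subspaces of $F^{2m}$, with $m\ge1$. Put*
$$\Delta=\mathbb E_D\dim(S_v\cap S_w)-\mathbb E_B\dim(S_v\cap S_w).\tag{4.7}$$
*Then*
$$\liminf_{p\downarrow2}\frac{\gamma(p)}{p-2}\ge\frac{\Delta}{4m}.\tag{4.8}$$

**Proof.** See Appendix D. □

Since $\gamma_0(p)/(p-2)\to1/8$, we need an arrangement with $\Delta>m/2$.

**Remark 2.** There is a simple obstruction at $m/2$. Call $v$ and $w$ adjacent if $D_0(v,w)\ne0$, and suppose that adjacent subspaces always meet in dimension $e$. Two subspaces with a common neighbour then meet in dimension at least $\max(0,2e-m)$. If $B_0$ is supported on such pairs, we get
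$$\Delta\le e-\max(0,2e-m)\le m/2.$$
This applies whenever the non-zero singular values of $C$ are equal, because $B_0$ is then proportional to $D_0^2$. We therefore choose $C$ so that almost all the squared mass of $B_0$ lies on pairs with no common neighbour.

### 4.2. The construction

Label the rows of the following matrix $C_0$ by $1,0,-1$ and its columns by $1,-1$:
$$C_0=\begin{pmatrix}1&0\\\sqrt{3/2}&\sqrt{3/2}\\0&1\end{pmatrix},\qquad G_0=(C_0C_0^T)^{1/2}=\frac14\begin{pmatrix}3&\sqrt6&-1\\\sqrt6&6&\sqrt6\\-1&\sqrt6&3\end{pmatrix}.\tag{4.9}$$
The formula for $G_0$ is checked by squaring, and its eigenvalues are $2,1,0$. The squared entries of each matrix sum to $5$. The entry with labels $(1,-1)$ vanishes in $C_0C_0^T$, but it carries a fraction $1/80$ of the squared mass of $G_0$.

Fix integers $n\ge\ell\ge1$, and take
$$C=C_0^{\otimes n}\otimes(C_0^T)^{\otimes n}.\tag{4.10}$$
We use $x,x'$ for words in $\{1,0,-1\}^n$ and $y,y'$ for words in $\{1,-1\}^n$. The rows of $C$ are labelled by $(x,y')$ and its columns by $(y,x')$. The corresponding entry is non-zero exactly when
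$$x_i\in\{0,y_i\}\quad\text{and}\quad x_i'\in\{0,y_i'\}\qquad\text{for all }i.\tag{4.11}$$

For a word $z$, let $I_z^\tau=\{i:z_i=\tau\}$. Put $\ell_x=\ell$ if both $|I_x^{1}|$ and $|I_x^{-1}|$ are at least $\ell$, and $\ell_x=0$ otherwise.

Let $E=E_1\oplus\dots\oplus E_n$, where each $E_i$ is a copy of $F^2$, and write $E(I)=\bigoplus_{i\in I}E_i$.

**Definition 2.** Let $s\in\{1,-1\}$. A subspace of $E$ has *type $(x,s)$* if it is the direct sum of

- a subspace of $E(I_x^{s})$ of dimension $|I_x^{s}|+\ell_x$;
- a subspace of $E(I_x^{-s})$ of dimension $|I_x^{-s}|-\ell_x$;
- one line in $E_i$ for each $i\in I_x^0$.

Two words $x,\tilde x$ are *separated* if each of the four pairs in $\{1,-1\}^2$ occurs at least $\ell$ times among the pairs $(x_i,\tilde x_i)$.

A subspace of type $(x,s)$ has dimension $n$. Given one such subspace $U_x^s$ for every $(x,s)$, attach to the rows and columns of $C$ the subspaces
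$$S_{(x,y')}=\bigoplus_{s=\pm1}U_x^s\otimes E(I_{y'}^s),\qquad S_{(y,x')}=\bigoplus_{\tau=\pm1}E(I_y^\tau)\otimes U_{x'}^\tau.\tag{4.12}$$
They have dimension $m=2n^2$ in $E\otimes E$, which has dimension $2m$.

**Proposition 4.** *For some finite field $F$ of characteristic two, the subspaces $U_x^s$ can be chosen so that the following hold.*

*i) If (4.11) holds, then*
$$\dim\big(S_{(x,y')}\cap S_{(y,x')}\big)=n^2+4\ell_x\ell_{x'}.\tag{4.13}$$

*ii) If $v,w$ are two row labels or two column labels whose words in $\{1,0,-1\}^n$ are separated, then $S_v\cap S_w=\{0\}$.*

**Proof.** See Appendix E. □

Thus adjacent subspaces can meet in more than half their dimension, while separated subspaces meet only in zero.

### 4.3. Main result

**Theorem 3.** *The reversal exponent satisfies*
$$\liminf_{p\downarrow2}\frac{\gamma(p)}{\gamma_0(p)}\ge1+\frac1{1600}.\tag{4.14}$$
*In particular, there is $p_0>2$ with the following property. For every $p\in(2,p_0)$ and all $N$ large enough in terms of $p$, some model with two inputs and $N$ outputs satisfies A1, A2 and*
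$$GSI_1^{l_p}\ge N^{(1+1/2000)\gamma_0(p)}\;GSI_{T_1}^{l_p}>0.\tag{4.15}$$

**Proof.** See Appendix F. □

We do not compute $p_0$, and the construction is effective only very close to $2$. In the other direction, Theorem 1 gives $\limsup_{p\downarrow2}\gamma(p)/\gamma_0(p)\le2$.

**Corollary 1.** *Let $p_*$ be the infimum of those $p\in(2,3]$ for which $\gamma=\gamma_0$ on $[p,3]$. Then $2<p_*\le8/3$, and $\gamma$ is not real-analytic on $(2,3)$.*

**Proof.** The function $\gamma$ equals the analytic function $\gamma_0$ on $[8/3,3]$ by Theorem 2, and exceeds it just above $2$ by Theorem 3. □

The square-root rule also has a dimension-free form:
$$\sum_{i,j}|A_{ij}|^{2p-2}\le c\sum_{i,j}|B_{ij}|^p\qquad\text{whenever }0\preceq A\preceq B\text{ and }\max_iB_{ii}\le1.\tag{4.16}$$
Here $2p-2$ is the Stein–Tomas exponent for a Salem measure whose Fourier transform has critical integrability $p$ ([17]).

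**Corollary 2.** *Inequality (4.16) holds with $c=1$ for $p=2$ and $p=3$. For $2<p<p_0$, it holds with no constant $c$ independent of the size of the matrices.*

**Proof.** See Appendix G. □

## 5. Conclusion

Among the $l_p$ indices with $1\le p<\infty$, only those with $p$ an even integer keep the first-order GSI below the total GSI for every number of outputs. For any other $p$, the worst-case reversal grows as a power of $N$, under any common normalization. The exponent is $1/2$ for $p=1$ and $1/18$ for $p=3$. These are worst-case statements and say nothing about typical models.

Just above $p=2$, the reversal is larger than the square-root rule predicts, although that rule is exact on $[8/3,3]$. We have not determined $\gamma$ on $(2,8/3)$, its slope at $2$, or the point $p_*$. Our construction does not produce circulant matrices, so it leaves open whether the same excess occurs in the Hardy–Littlewood majorant problem.

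## References

[1] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliab. Eng. Syst. Saf. 96 (2011) 450–459.

[2] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity analysis for multidimensional and functional outputs, Electron. J. Stat. 8 (2014) 575–603.

[3] M. Lamboni, Multivariate sensitivity analysis: minimum variance unbiased estimators of the first-order and total-effect covariance matrices, Reliab. Eng. Syst. Saf. 187 (2019) 67–92.

[4] I. J. Schoenberg, Positive definite functions on spheres, Duke Math. J. 9 (1942) 96–108.

[5] C. H. FitzGerald, R. A. Horn, On fractional Hadamard powers of positive definite matrices, J. Math. Anal. Appl. 61 (1977) 633–642.

[6] F. Hiai, Monotonicity for entrywise functions of matrices, Linear Algebra Appl. 431 (2009) 1125–1146.

[7] D. Guillot, A. Khare, B. Rajaratnam, Complete characterization of Hadamard powers preserving Loewner positivity, monotonicity, and convexity, J. Math. Anal. Appl. 425 (2015) 489–507.

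[8] G. H. Hardy, J. E. Littlewood, Notes on the theory of series (XIX): a problem concerning majorants of Fourier series, Quart. J. Math. 6 (1935) 304–315.

[9] G. F. Bachelis, On the upper and lower majorant properties in $L^p(G)$, Quart. J. Math. 24 (1973) 119–128.

[10] B. Green, I. Z. Ruzsa, On the Hardy–Littlewood majorant problem, Math. Proc. Cambridge Philos. Soc. 137 (2004) 511–517.

[11] G. Mockenhaupt, W. Schlag, On the Hardy–Littlewood majorant problem for random sets, J. Funct. Anal. 256 (2009) 1189–1237.

[12] P. T. Gressman, S. Guo, L. B. Pierce, J. Roos, P.-L. Yung, On the strict majorant property in arbitrary dimensions, arXiv:2106.12538.

[13] G. Pan, C. You, H. Wang, J. Zhou, W. Zhang, Y. Chen, Mockenhaupt's three-term Hardy–Littlewood majorant conjecture, arXiv:2609.09740.

[14] H. L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, American Mathematical Society, 1994.

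[15] A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997) 436–480.

[16] G. Mockenhaupt, T. Tao, Restriction and Kakeya phenomena for finite fields, Duke Math. J. 121 (2004) 35–74.

[17] G. Mockenhaupt, Salem sets and restriction properties of Fourier transforms, Geom. Funct. Anal. 10 (2000) 1579–1587.

## Appendix A. Proof of Proposition 1

**Point i).** One inequality follows from $0\preceq\Sigma_u\preceq\Sigma_u^{tot}$. For the other, let $0\preceq A\preceq B$, and let $X_1,X_2$ be independent and uniform on $[0,1]$. Put $\phi(t)=(\sqrt2\cos2\pi jt)_{j=1}^N$ and
$$\mathbf f(\mathbf X)=A^{1/2}\phi(X_1)+\sqrt2\cos(2\pi X_2)\,(B-A)^{1/2}\phi(X_1).$$
The vector $\phi(X_1)$ is centered with identity covariance. We have $\mathbb E[\mathbf f\mid X_1]=A^{1/2}\phi(X_1)$ and $\mathbb E[\mathbf f\mid X_2]=0$, and the two summands are uncorrelated. Hence $\Sigma_1=A$ and $\Sigma_1^{tot}=B$.

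**Point ii).** Since $|A_{ij}|\le\max_kB_{kk}$, we have $1\le K_p(N)\le N^{2/p}$. Padding with zeros shows that $K_p$ is non-decreasing. Tensor products give $K_p(NN')\ge K_p(N)K_p(N')$. Therefore, if $N_0\ge2$ and $N_0^j\le N<N_0^{j+1}$ with $j\ge1$,
$$\frac{\log K_p(N)}{\log N}\ge\frac j{j+1}\,\frac{\log K_p(N_0)}{\log N_0}.$$
The limit thus exists and equals $\sup_{N_0\ge2}\log K_p(N_0)/\log N_0$.

**Point iii).** The identity
$$2(B\otimes B'\pm D\otimes D')=(B+D)\otimes(B'\pm D')+(B-D)\otimes(B'\mp D')$$
gives $-B^{\otimes j}\preceq D^{\otimes j}\preceq B^{\otimes j}$ by induction. The matrices $(B^{\otimes j}\pm D^{\otimes j})/2$ lie between $0$ and $B^{\otimes j}$, and their difference is $D^{\otimes j}$. Hence
$$\|D\|_{l_p}^j\le2N_0^{j\gamma(p)}\|B\|_{l_p}^j.$$
Take $j$-th roots and let $j\to\infty$. □

## Appendix B. Proof of Theorem 1

**Normalization.** Let $0\preceq A\preceq B$ have size $N$, with $\|B\|_{l_p}=1$. Put
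$$r_i=\sum_j|B_{ij}|^p,\qquad\mu_i=\frac12\Big(r_i+\frac1N\Big),\qquad\lambda_i=(N\mu_i^2)^{-1/(2p)},\qquad\delta=N^{-1/p}.$$
Then $\mu$ is a probability vector, and $N\mu_i^2\ge r_i$. Define $a_{ij}=\lambda_i\lambda_jA_{ij}$ and $b_{ij}=\lambda_i\lambda_jB_{ij}$. We have $0\preceq a\preceq b$ and $b_{ii}^p\le r_i/(N\mu_i^2)\le1$, so all entries of $a$ and $b$ lie in $[-1,1]$.

In this appendix, $\mathbb E$ averages over independent indices with law $\mu$. Directly from the definitions,
$$\mathbb E|a|^p=\delta^p\|A\|_{l_p}^p,\qquad\mathbb E|b|^p=\delta^p,\qquad\max_i\sum_j\mu_j|b_{ij}|^p\le2\delta^p.\tag{B.1}$$

Multiply $a^{\circ k}\preceq b^{\circ k}$ on both sides by $\operatorname{diag}(\sqrt{\mu_i})$, and compare traces of second and fourth powers. Writing $\mathcal Q(H)=\mathbb E\,H_{ij}H_{ji'}H_{i'j'}H_{j'i}$, we obtain
$$\mathbb Ea^{2k}\le\mathbb Eb^{2k},\qquad\mathcal Q(a^{\circ2})\le\mathcal Q(b^{\circ2}).\tag{B.2}$$

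**Point i).** Write $p=2k+2\theta$ with $0\le\theta\le1$. Jensen's inequality gives $\mathbb Eb^{2k}\le\delta^{2k}$, where zeroth powers are read as $1$. Since $|b|\le1$, we also have $\mathbb Eb^{2k+2}\le\delta^p$. By Hölder's inequality and (B.2),
$$\mathbb E|a|^p\le(\mathbb Ea^{2k})^{1-\theta}(\mathbb Ea^{2k+2})^\theta\le\delta^{p-2\theta(1-\theta)}.$$
Thus $\|A\|_{l_p}\le N^{2\theta(1-\theta)/p^2}$, as required.

**Points ii) and iii).** Let $2<p\le3$ and $t>0$. Define
$$W_{ij}=\mathbf 1\{|a_{ij}|>t\},\qquad d_j=\sum_i\mu_iW_{ij},\qquad V_{ii'}=\sum_j\mu_jW_{ij}W_{i'j},\qquad\pi(t)=\mathbb EW.$$
Then $\mathbb EV=\sum_j\mu_jd_j^2\ge\pi(t)^2$.

For fixed $j$, put $z_i=\mu_iW_{ij}\operatorname{sgn}(a_{ij})$. The Cauchy–Schwarz inequality for the form $a$ gives
$$t^2d_j^2\le(az)_j^2\le a_{jj}\,z^Taz\le z^Tbz\le\sum_{i,i'}\mu_i\mu_{i'}W_{ij}W_{i'j}|b_{ii'}|.$$
Average over $j$, and apply Hölder's inequality with exponents $p$, $p/(p-2)$ and $p$. With products and powers taken entrywise,
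$$t^2\,\mathbb EV\le\mathbb E(|b|V)\le\delta\,(\mathbb EV)^{1-2/p}(\mathbb EV^2)^{1/p}.$$
Moreover, $\mathbb EV^2=\mathcal Q(W)\le t^{-8}\mathcal Q(a^{\circ2})$. Using (B.2), we get
$$\pi(t)^4\le(\mathbb EV)^2\le\delta^pt^{-2p-8}\,\mathcal Q(b^{\circ2}).\tag{B.3}$$

Let $\beta=\max_i\sum_j\mu_j|b_{ij}|^{8/3}$. The product of $b^2$ around a four-cycle is the geometric mean of the products of $|b|^{8/3}$ along its four paths with three edges. Each path product has expectation at most $\beta^3$, as one sees by summing out end vertices in turn. Hölder's inequality therefore gives $\mathcal Q(b^{\circ2})\le\beta^3$.

By (B.1), $\beta\le2\delta^{\min(p,8/3)}$. Here we use $|b|\le1$ when $p\le8/3$, and Jensen's inequality otherwise. Put $\kappa=\min(p,2+p/4)$. Markov's inequality with $\mathbb Ea^2\le\delta^2$, together with (B.3), yields
$$\pi(t)\le\min\big\{\delta^2t^{-2},\ 2\delta^\kappa t^{-p/2-2}\big\}.$$
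Split the following integral at $t_0=\delta^{2(\kappa-2)/p}$:
$$\mathbb E|a|^p=\int_0^\infty pt^{p-1}\pi(t)\,dt\le c_p\,\delta^2t_0^{p-2},\qquad c_p=\frac p{p-2}+\frac{4p}{4-p}.$$
Hence $\|A\|_{l_p}^p\le c_p(t_0/\delta)^{p-2}$. The ratio $t_0/\delta$ equals $N^{(4-p)/p^2}$ for $p\le8/3$ and $N^{1/(2p)}$ for $p\ge8/3$. Both bounds follow on letting $N\to\infty$. □

## Appendix C. Proof of Theorem 2

The upper bounds are given by Theorem 1.

**Point i).** Apply Proposition 2 with $C=(1)$, $O_1=I_Q$ and $O_2$ a normalized Hadamard matrix of size $Q=2^j$. Then $B_0=I_2$ and $R(p)=Q^{(2-p)/2}$. Let $j\to\infty$.

**Point ii).** Let $q$ be a power of two, and let $\chi:\mathbb F_q\to\{1,-1\}$ be a non-trivial additive character. For $a,b,c\in\mathbb F_q$, define functions of $(s,z)\in\mathbb F_q^2$ by
$$\varphi_{a,b,c}(s,z)=q^{-1/2}\,\mathbf 1\{z=as+b\}\,\chi(cs),\qquad\psi_{a,b,c}(s,z)=q^{-1}\chi(asz+bz+cs).$$
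For fixed $a$, each family is an orthonormal basis of $\mathbb R^{q^2}$. The inner products between different bases are as follows.

- Two functions $\varphi$ with different values of $a$ have inner product $\pm1/q$, because their supports meet in one point.
- Two functions $\psi$ with different values of $a$ have inner product $\pm1/q$, because the sum over $z$ vanishes except for one value of $s$.
- The inner product of $\varphi_{a,b,c}$ and $\psi_{a',b',c'}$ is $\pm q^{-3/2}\sum_s\chi(aa's^2+es)$ for some $e\in\mathbb F_q$. In characteristic two the summand is a character of $s$, so this equals $0$ or $\pm q^{-1/2}$.

Let $L=\lceil q^{p-2}\rceil\le q$, and let $C$ be the $L\times L$ matrix of ones. Then $(CC^T)^{1/2}=(C^TC)^{1/2}=C$. Attach $L$ distinct bases $\varphi$ to the rows and $L$ distinct bases $\psi$ to the columns. We obtain
$$R(p)=\frac{q^{-(p-2)/2}}{L^{-1}+(1-L^{-1})q^{-(p-2)}}\ge\frac12q^{(p-2)/2},\qquad|\mathcal I|Q=2Lq^2\le4q^p.$$
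Letting $q\to\infty$ in (3.6) gives $\gamma(p)\ge\gamma_0(p)$. □

## Appendix D. Proof of Proposition 3

Extend scalars from $F$ to a finite extension $\mathbb F_q$. This changes no dimension in (4.7).

We associate an orthonormal basis of real functions on $\mathbb F_q^{2m}$ with each $S_v$. Choose a representative $z$ of each coset of $S_v$. For each character $\chi$ of the additive group $S_v$, take the function that equals $q^{-m/2}\chi(s)$ at $z+s$, for $s\in S_v$, and vanishes elsewhere. The characters are real because the characteristic is two. These $q^{2m}$ functions are the columns of an orthogonal matrix $O_v$.

A coset of $S_v$ and a coset of $S_w$ are either disjoint or meet in a coset of $S_v\cap S_w$. On that coset, the product of two basis functions is $\pm q^{-m}$ times a translated character of $S_v\cap S_w$. Its sum is therefore $0$ or $\pm\omega_{vw}$, where
$$\omega_{vw}=q^{\dim(S_v\cap S_w)-m}.$$
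Thus Proposition 2 applies with $Q=q^{2m}$.

For fixed $q$, the function $R$ is smooth and $R(2)=1$. Differentiating (3.6) gives
$$(\log R)'(2)=\Delta\log q+c_0,\qquad c_0=\mathbb E_D\log|D_0(v,w)|-\mathbb E_B\log|B_0(v,w)|.$$
The constant $c_0$ is finite and does not depend on $q$. Consequently,
$$\liminf_{p\downarrow2}\frac{\gamma(p)}{p-2}\ge\frac{\Delta\log q+c_0}{2\,(2m\log q+\log|\mathcal I|)}.$$
The left side does not depend on $q$, so we may let $q\to\infty$. □

## Appendix E. Proof of Proposition 4

First, we choose the subspaces $U_x^s$, and second, we compute the two kinds of intersections.

**Choice of the subspaces.** We claim that the choice can be made so that
$$U_x^s\cap U_{\tilde x}^{\tilde s}=\{0\}\qquad\text{for all separated }x,\tilde x\text{ and all }s,\tilde s\in\{1,-1\}.\tag{E.1}$$

Consider one such quadruple $(x,s,\tilde x,\tilde s)$. By separation, there are disjoint sets $J,J'$ of size $\ell$ such that
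$$(x_i,\tilde x_i)=(s,-\tilde s)\ \text{ on }J,\qquad(x_i,\tilde x_i)=(-s,\tilde s)\ \text{ on }J'.$$
Separation also gives $\ell_x=\ell_{\tilde x}=\ell$ and $x\ne\tilde x$. Let $e_i,e_i'$ be the standard basis of $E_i$, and put
$$U=E(J)\oplus\bigoplus_{i\notin J\cup J'}Fe_i,\qquad\tilde U=E(J')\oplus\bigoplus_{i\notin J\cup J'}Fe_i'.$$
Since $J\subset I_x^s$ and $J'\subset I_x^{-s}$, the space $U$ has type $(x,s)$. Since $J'\subset I_{\tilde x}^{\tilde s}$ and $J\subset I_{\tilde x}^{-\tilde s}$, the space $\tilde U$ has type $(\tilde x,\tilde s)$. Clearly $U\oplus\tilde U=E$. So each single condition in (E.1) can be met.

To meet them all at once, represent $U_x^s$ as the column space of a $2n\times n$ matrix $T_x^s$ with the block pattern of Definition 2. Fill the blocks of all these matrices with distinct indeterminates over $\mathbb F_2$. No block has more columns than rows, so each $T_x^s$ has a maximal minor that is a non-zero polynomial. For each quadruple in (E.1), the determinant $\det[\,T_x^s\mid T_{\tilde x}^{\tilde s}\,]$ is also a non-zero polynomial, by the specialization above.

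The product of these finitely many polynomials is non-zero. It therefore takes a non-zero value over a sufficiently large finite extension $F$ of $\mathbb F_2$. Such a point gives subspaces of the required types satisfying (E.1).

**Point i).** Assume (4.11). Each set $I_y^\tau$ is the union of $I_x^\tau$ and some elements of $I_x^0$. By Definition 2, $U_x^s$ is the direct sum over $\tau=\pm1$ of the spaces
$$P^{s\tau}=U_x^s\cap E(I_y^\tau),\qquad\dim P^{s\tau}=|I_y^\tau|+s\tau\ell_x.$$
Likewise, $U_{x'}^\tau$ is the direct sum over $s=\pm1$ of the spaces
$$\bar P^{s\tau}=U_{x'}^\tau\cap E(I_{y'}^s),\qquad\dim\bar P^{s\tau}=|I_{y'}^s|+s\tau\ell_{x'}.$$

Both spaces in (4.12) thus split along the four summands $E(I_y^\tau)\otimes E(I_{y'}^s)$ of $E\otimes E$. Within one summand they are $P^{s\tau}\otimes E(I_{y'}^s)$ and $E(I_y^\tau)\otimes\bar P^{s\tau}$, whose intersection is $P^{s\tau}\otimes\bar P^{s\tau}$. The total dimension is
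$$\sum_{s,\tau=\pm1}\big(|I_y^\tau|+s\tau\ell_x\big)\big(|I_{y'}^s|+s\tau\ell_{x'}\big)=n^2+4\ell_x\ell_{x'},$$
because one cross term vanishes on summing over $s$ and the other on summing over $\tau$.

**Point ii).** Rewrite (4.12) as
$$S_{(x,y')}=\bigoplus_{i=1}^nU_x^{y_i'}\otimes E_i.$$
For two row labels, it follows that
$$S_{(x,y')}\cap S_{(\tilde x,\tilde y')}=\bigoplus_{i=1}^n\big(U_x^{y_i'}\cap U_{\tilde x}^{\tilde y_i'}\big)\otimes E_i.$$
By (E.1), this is zero when $x$ and $\tilde x$ are separated. For column labels, exchange the two tensor factors. □

## Appendix F. Proof of Theorem 3

Fix $0<\alpha<1/80$, and take $\ell=\lfloor\alpha n\rfloor$ with $n$ large. Use the matrix (4.10) and the subspaces of Proposition 4.

**The expectation $\mathbb E_D$.** One label is a row $(x,y')$, the other is a column $(y,x')$, and (4.11) holds. The pairs $(x_i,y_i)$ and $(x_i',y_i')$ are independent, with probabilities given by the squared entries of $C_0$ divided by $5$. Each letter of $x$ or $x'$ therefore equals $1$ with probability $1/5$ and $-1$ with probability $1/5$.

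By the law of large numbers, $\ell_x=\ell_{x'}=\ell$ with probability tending to one. Equation (4.13) gives
$$\mathbb E_D\dim(S_v\cap S_w)=\big(1+4\alpha^2+o(1)\big)n^2.\tag{F.1}$$

**The expectation $\mathbb E_B$.** With $H_0=(C_0^TC_0)^{1/2}$, the two blocks of $B_0$ are
$$G_0^{\otimes n}\otimes H_0^{\otimes n}\qquad\text{and}\qquad H_0^{\otimes n}\otimes G_0^{\otimes n}.$$
In either block, the two words in $\{1,0,-1\}^n$ have independent letter pairs, with probabilities given by the squared entries of $G_0$ divided by $5$. By (4.9), the pairs $(1,1)$ and $(-1,-1)$ each have probability $9/80$. The pairs $(1,-1)$ and $(-1,1)$ each have probability $1/80$.

All four probabilities exceed $\alpha$, so the two words are separated with probability tending to one. The intersection is zero in that event, and it always has dimension at most $2n^2$. Hence
$$\mathbb E_B\dim(S_v\cap S_w)=o(n^2).\tag{F.2}$$

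**Passage to the limit.** Proposition 3 applies for each fixed $n$, with $m=2n^2$. Letting $n\to\infty$ and using (F.1) and (F.2), we obtain
$$\liminf_{p\downarrow2}\frac{\gamma(p)}{p-2}\ge\frac{1+4\alpha^2}{8}.$$
Now let $\alpha\uparrow1/80$. Since $\gamma_0(p)/(p-2)\to1/8$, this proves (4.14).

It follows that $\gamma(p)>(1+1/2000)\gamma_0(p)$ on some interval $(2,p_0)$. Points i) and ii) of Proposition 1 then give (4.15). □

## Appendix G. Proof of Corollary 2

For $p=2$, (4.16) reads $\operatorname{Tr}(A^2)\le\operatorname{Tr}(B^2)$. For $p=3$, apply the same inequality to $A^{\circ2}\preceq B^{\circ2}$ and use $|B_{ij}|\le1$.

Suppose that (4.16) holds for some $p\in(2,p_0)$ and some $c$. Repeating rows and columns preserves its hypotheses. It therefore also holds with weights $\mu_i\mu_j$ in both sums, for rational probability vectors $\mu$, and by continuity for all probability vectors.

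Apply this weighted form to the matrices $a,b$ of Appendix B. By the Cauchy–Schwarz inequality, (B.1) and (B.2),
$$\delta^p\|A\|_{l_p}^p=\mathbb E|a|^p\le(\mathbb Ea^2)^{1/2}\big(\mathbb E|a|^{2p-2}\big)^{1/2}\le c^{1/2}\delta^{1+p/2}.$$
Since $\delta=N^{-1/p}$, we get $K_p(N)\le c^{1/(2p)}N^{\gamma_0(p)}$ for all $N$. This contradicts Theorem 3. □
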